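# Norm Observable Operator Models from Indicator Functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Norm observable operator models (NOOMs) express the probabilities of a time series as squared norms of linearly updated states. Their basic theorem, due to Zhao and Jaeger, says that standard NOOMs of possibly infinite dimension describe exactly the discrete-time processes over a finite alphabet.

This paper proves the theorem in a few lines. The operator for a symbol advances time by one step and multiplies by the indicator that this symbol is observed. Its adjoint is explicit, and the verification needs no limits, square roots or conditional probabilities. The same idea shows that the state space and the initial state can be fixed in advance, with each operator being one fixed translation followed by an orthogonal projection.

## 1 Introduction and Overview

Observable operator models (Jaeger, 2000) extend hidden Markov models by allowing parameters of either sign, at the risk of predicting negative "probabilities". Zhao and Jaeger (2010) removed this risk by introducing *norm observable operator models* (NOOMs), in which probabilities are squared norms. Their main result (Theorem 1 there and here) is that every process over a finite alphabet has a NOOM satisfying a simple normalization condition. Infinite dimension cannot be avoided, even for some hidden Markov processes (Srinivasan et al., 2020, Theorem 4.2).

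Later work quotes the theorem (e.g., Adhikary et al., 2019), but we know of no other published proof of it as stated. The closest existing constructions are the following.

- Zhao and Jaeger embed the square roots of process distributions in a convex cone. They define a bilinear form on its span by a limit, factor out the null vectors, and construct operators and adjoints on the quotient.
- Dutkay and Jorgensen (2014) obtain operators with the same normalization from representations of the Cuntz algebra. They use quasi-invariant measures and square roots of Radon–Nikodym derivatives.
- Monras et al. (2010, Section 4.3) convert a reversible finite-state generator into what amounts to a NOOM, by taking square roots of its transition probabilities. Theorem 9 of Zhao and Jaeger is similar. Both results concern finitely many states, but the recipe extends to the infinite tree of all histories. This is the shortest route to the theorem that we can extract from earlier work.

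All three encode the *numerical values* of probabilities as amplitudes. We use the *events* themselves, since the indicator of an event already has the probability of that event as its squared norm.

The ingredients are classical. Representing dynamics on a space of random variables goes back to Koopman (1931). For stationary processes, combining his operator with the indicators of a partition is familiar from the theory of quantum dynamical entropy (see Alicki and Fannes, 2001). Adding time as a coordinate is the usual way to make a time-dependent evolution homogeneous. Our contribution is the observation that these devices give the whole NOOM theorem directly, with no assumption of stationarity or positivity.

Section 2 fixes notation, and Section 3 states the theorem and gives the construction. Section 4 compares it with the earlier ones and derives a normal form. Section 5 concludes. The converse part of the theorem is proved in Appendix A.

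## 2 A Review of Basic Notions

Let $O$ be a finite alphabet and $O^*$ the set of finite words over it, including the empty word $\epsilon$. A *stochastic process* is a sequence $(X_t)_{t\geqslant1}$ of $O$-valued random variables on a probability space $(\Omega,\mathcal A,\Pr)$. Its distribution is specified by

$$P(\bar a):=\Pr(X_1=a_1,\ldots,X_n=a_n),\qquad \bar a=a_1\ldots a_n\in O^*,$$

where $P(\epsilon)=1$. Expectation is written $\mathbb E$. As usual, random variables that agree almost surely are regarded as equal.

All vector spaces are real. The *adjoint* of a linear operator $\varphi$ on an inner product space is the operator $\varphi^*$, if there is one, with $\langle\varphi^*g,f\rangle=\langle g,\varphi f\rangle$ for all $f,g$. Given operators $\varphi_a$ $(a\in O)$, we write $\varphi_{\bar a}:=\varphi_{a_n}\cdots\varphi_{a_1}$ and $\varphi_\epsilon:=\mathrm{id}$.

**Definition 1** *A* standard NOOM *is a triple $(\mathcal E,\{\varphi_a\}_{a\in O},u_0)$, consisting of an inner product space, linear operators on it that have adjoints, and a vector in it, such that*

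$$\|u_0\|=1\qquad\text{and}\qquad\sum_{a\in O}\varphi_a^*\varphi_a=\mathrm{id}_{\mathcal E}.$$

## 3 Standard NOOMs for Arbitrary Processes

**Theorem 1** (Zhao and Jaeger, 2010) *Every stochastic process has a standard NOOM such that*

$$P(\bar a)=\|\varphi_{\bar a}u_0\|^2\qquad(\forall\,\bar a\in O^*).\tag{1}$$

*Conversely, for every standard NOOM, formula (1) gives the distribution of a stochastic process.*

To prove the first part, fix a process $(X_t)$. We define the space in Subsection 3.1 and the operators in Subsection 3.2.

### 3.1 The Space $\mathcal E$

Let $\mathcal E$ consist of all sequences $f=(f_0,f_1,\ldots)$ of real random variables on $\Omega$, each taking finitely many values, with $f_t=0$ for all large $t$. Put

$$\langle f,g\rangle:=\sum_{t\geqslant0}\mathbb E[f_tg_t].$$

This finite sum is an inner product, because $\mathbb E[f_t^2]>0$ unless $f_t=0$ almost surely.

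### 3.2 The Observable Operators on $\mathcal E$

Let $\chi_t^a$ be the indicator of the event $\{X_t=a\}$, and define

$$u_0:=(1,0,0,\ldots),\qquad \varphi_af:=(0,\ \chi_1^af_0,\ \chi_2^af_1,\ \ldots).\tag{2}$$

Clearly $\|u_0\|=1$. Since $\langle g,\varphi_af\rangle=\sum_{t\geqslant0}\mathbb E[\chi_{t+1}^ag_{t+1}f_t]$, the adjoint exists and is given by

$$\varphi_a^*g=(\chi_1^ag_1,\ \chi_2^ag_2,\ \ldots).$$

An indicator equals its own square, so

$$\varphi_a^*\varphi_af=(\chi_1^af_0,\ \chi_2^af_1,\ \ldots).$$

Summing over $a$ gives $f$, because $\sum_a\chi_t^a=1$. Hence (2) is a standard NOOM.

By (2), the sequence $\varphi_{a_n}\cdots\varphi_{a_1}u_0$ has the entry $\chi_1^{a_1}\cdots\chi_n^{a_n}$ in position $n$ and zeros elsewhere. That entry is the indicator of $\{X_1=a_1,\ldots,X_n=a_n\}$. The squared norm of the sequence is therefore $P(\bar a)$, which proves (1). □

## 4 On the Relation to Other Constructions

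The square-root recipe of Section 1, applied to the tree of histories, takes an orthonormal vector $e_{\bar x}$ for each word with $P(\bar x)>0$ and sets

$$\varphi_ae_{\bar x}=\begin{cases}\sqrt{P(\bar xa)/P(\bar x)}\;e_{\bar xa}&\text{if }P(\bar xa)>0,\\[2pt]0&\text{otherwise.}\end{cases}\tag{3}$$

This model sits inside ours. The states $\varphi_{\bar x}u_0$ of (2) are pairwise orthogonal, since words of different lengths occupy different positions and distinct words of equal length give disjoint events. Normalizing the nonzero states yields (3). Thus the ratios, the roots and the case distinction in (3) all come from a normalization of states that the theorem does not need.

Table 1 compares the three arguments. The saving over the original proof is large. The argument through (3) is already short, and what (2) removes from it is the calculation with the values of $P$.

Table 1: Work needed for the first part of Theorem 1.

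| | Zhao and Jaeger | history tree (3) | indicators (2) |
|---|---|---|---|
| inner product | a limit, shown to exist on a cone and then on its span | finite sum | finite sum |
| degeneracy | null space shown to be invariant, then factored out | separate case for null histories | usual almost-sure equality |
| use of $P$ in the model | square roots | square roots of ratios | only through $\mathbb E$ |
| formula (1) | induction and a limit | telescoping product | definition of $P$ |

The indicator construction also gives more than Theorem 1 asks for. The space can be a fixed Hilbert space, and each operator can be a fixed unitary followed by a projection. This is the form that Wiesner and Crutchfield (2008) studied in finite dimension.

**Theorem 2** *On $L^2(\mathbb R)$, let $(Uf)(s):=f(s-1)$ and let $u_0$ be the indicator of $[0,1)$. For every process there is a Borel partition $\{C_a\}_{a\in O}$ of $\mathbb R$ such that the operators $\varphi_a:=\Pi_aU$ form, with $u_0$, a standard NOOM satisfying (1). Here $\Pi_a$ is multiplication by the indicator of $C_a$.*

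Proof: Realize the process on $[0,1)$ as in Appendix A, with $\{X_1\ldots X_n=\bar a\}=I_{\bar a}$. Let $C_a:=\bigcup_{t\geqslant1}(t+\{X_t=a\})$, and add $(-\infty,1)$ to one of these sets. The $\Pi_a$ are orthogonal projections with sum $\mathrm{id}$, and $U$ is unitary. Hence $\sum_a\varphi_a^*\varphi_a=U^*(\sum_a\Pi_a)U=\mathrm{id}$.

For $\bar x\in O^n$, the operator $\varphi_a$ maps the indicator of $n+I_{\bar x}$ to that of $n+1+I_{\bar xa}$. By induction, $\varphi_{\bar x}u_0$ is the indicator of $n+I_{\bar x}$, an interval of length $P(\bar x)$. □

The construction of Zhao and Jaeger is universal in a different way: its operators are fixed and only the initial state varies. To recover this feature, take the algebraic orthogonal direct sum of the models (2), one for each distribution $P$. The operators and their adjoints act on each summand separately, so the vector $u_0$ in the summand for $P$ gives a standard NOOM of $P$.

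## 5 Conclusion

The existence of standard NOOMs rests on two facts: the indicators of a partition sum to one, and a product of indicators is the indicator of the intersection. The first gives the normalization condition and the second gives the probabilities.

The model (2) is always infinite-dimensional. It also does not reproduce the particular inner products between states on which Zhao and Jaeger base their learning algorithm. Theorem 1 makes no claim about either matter, and their construction keeps its own interest for learning.

## A The Converse Part of Theorem 1

Given a standard NOOM, define $P$ by (1). Then $P\geqslant0$ and $P(\epsilon)=1$. For $\bar x\in O^*$ and $v:=\varphi_{\bar x}u_0$,

$$\sum_{a\in O}P(\bar xa)=\sum_{a\in O}\langle\varphi_a^*\varphi_av,v\rangle=\|v\|^2=P(\bar x).$$

Every function with these three properties is the distribution of a process. Zhao and Jaeger deduce this from the Kolmogorov extension theorem. The classical interval subdivision of arithmetic coding (see Cover and Thomas, 2006) shows it directly.

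Take $\Omega=I_\epsilon:=[0,1)$ with Lebesgue measure. Recursively cut each $I_{\bar x}$ into consecutive half-open intervals $I_{\bar xa}$ $(a\in O)$, possibly empty, of lengths $P(\bar xa)$. The displayed identity says that these lengths add up to that of $I_{\bar x}$.

For each $n\geqslant1$, a point $\omega$ lies in $I_{\bar a}$ for exactly one $\bar a\in O^n$. Let $X_n(\omega)$ be the last letter of this word. Since the intervals are nested, these words extend one another as $n$ grows. Hence $\{X_1\ldots X_n=\bar a\}=I_{\bar a}$, and this event has probability $P(\bar a)$. □
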